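# On the number of comparisons in knapsack and 0,1 programming problems

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

We consider the following problem with real parameters $a_i,c\in R^n$ and $b_i\in R$:

**(O)** Find a vector $x\in X=\{0,1\}^n$ maximizing $c\cdot x$ subject to

$$a_i\cdot x\le b_i\qquad(1\le i\le m),\tag{1}$$

or report that (1) has no solution in $X$.

Two decision problems accompany it:

**(F)** Decide whether system (1) has a solution in $X$.

**(P)** Decide whether the knapsack equation $a\cdot x=b$ has a solution in $X$.

Our algorithms are the linear separating algorithms (LS-algorithms) of Morávek [1], now called linear decision trees. They learn about the parameters only by comparing integer linear forms with zero. Let $C_O(n,m)$, $C_F(n,m)$ and $C_P(n)$ be the least worst-case numbers of comparisons for the three problems. All logarithms without a subscript are binary.

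Theorems 2 and 3 of [1] give the lower bound $(n-1)^2/2$ for $C_P(n)$ and, when $m\ge2$, for $C_O(n,m)$; see also Dobkin and Lipton [2]. The remark following these theorems raises the question of a bound that depends on $m$ as well. The proof counts threshold functions, and the later counts of Zuev [3] and of Kahn, Komlós and Szemerédi [4] raise the bound to $(1-o(1))n^2$.

A polynomial upper bound for (P) was found by Meyer auf der Heide [5]. The best upper bound we know of in the literature is $O(n^2\log n)$, due to Kane, Lovett and Moran [6]. Applied to each row and to the objective, it gives $C_O(n,m)=O(mn^2\log n)$. These results leave a gap of order $\log n$ for (P) and of order $m\log n$ for (O).

We prove the following, as $n\to\infty$.

1) $C_P(n)=n^2+O(n^{5/3}\log n)$. Thus the counting bound is attained, including its leading constant.

2) Let $m\ge2$ and $\log m=o(n)$. If $m$ is even, or if $m\to\infty$, then
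$$C_F(n,m)=\left(\tfrac12+o(1)\right)mn^2 .$$

3) For fixed $\gamma>0$ and $1\le m\le 2^{(1-\gamma)n}$ we have $C_O(n,m)=\Theta(mn^2)$. If $\log m=o(n)$ and $m/(\sqrt n\log n)\to\infty$, then
$$C_O(n,m)=\left(\tfrac12+o(1)\right)mn^2 .$$
In particular, the complexity of a program with $n$ variables and $n$ constraints is $(\frac12+o(1))n^3$.

The upper bounds are the main work. They are deterministic and hold for all real inputs. As in [1], only comparisons are counted.

The upper bounds rest on an analogue of Fredman's theorem [8], which says that $n$ numbers whose order lies in a known set $\Gamma$ can be sorted with $\log|\Gamma|+2n$ comparisons. We prove a bound with the same leading term for arbitrary hyperplanes with coefficients $0,\pm1$.

Several ideas are borrowed. Weighted binary search comes from [8], [9]. Passing to the nearly tight hyperplanes and using integrality is in the spirit of [5] and [14]. Hopkins, Kane, Lovett and Mahajan [7] make guesses from random linear combinations and verify them afterwards; they obtain randomized trees for arbitrary real hyperplanes, optimal up to a subpolynomial factor in the dimension. The factor $\frac12$ in our upper bounds comes from adapting the partition of Overmars and Yap [10].

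Section II contains the general theorem, and Section III treats the three problems. The cases left open are listed in Section IV. The lemmas are proved in the Appendix (V).

## II. GENERAL CONCEPTS

**1. Algorithms and Patterns.** An LS-algorithm $\mathbf T$ with input $\alpha\in R^d$ is a finite ternary tree. Each inner node branches on the sign of an integer linear form in $\alpha$, and each leaf carries an answer. The depth is denoted by $C_1(\mathbf T)$. If a construction produces the zero form, that comparison is omitted.

For a finite nonempty $H\subset Z^d\setminus\{0\}$ put $\sigma_H(\alpha)=(\operatorname{sign}h\cdot\alpha)_{h\in H}$. Vectors of this kind are the *patterns* of $H$. We use three known facts.

A) [6, Lemma 2.1] The number of patterns of $H$ is at most $(2e|H|)^d$.

B) [6, Corollary 1.9] Let $G\subset Z^d$, $|G|\ge2$, have entries of absolute value at most $w$. A deterministic LS-algorithm computes $\sigma_G(\alpha)$ with $O(d\log(dw)\log|G|)$ comparisons. Its forms are elements of $G$ or differences of two elements.

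C) [9] Let the line be divided into intervals with positive weights $w_i$ of sum $W$. There is a binary search that identifies the $i$-th interval after at most $\log(W/w_i)+2$ comparisons with the division points.

**2. Identification of a Pattern.**

**Theorem 1.** *Let $d\ge2$, let $H\subset\{-1,0,1\}^d\setminus\{0\}$ be nonempty, and let $\Gamma$ be a nonempty set of patterns of $H$. There is an LS-algorithm $\mathbf T$ which, for every $\alpha\in R^d$, returns $\sigma_H(\alpha)$ if this pattern lies in $\Gamma$ and rejects otherwise, and for which*

$$C_1(\mathbf T)\le\log|\Gamma|+O(d^{5/3}\log d).$$

*If $|\Gamma|=1$, one can achieve $C_1(\mathbf T)=O(d^{3/2}\log d)$. All coefficients in $\mathbf T$ have absolute value $2^{O(d)}$. The implied constants are absolute.*

The proof occupies the rest of this section. We may assume that $d$ is large. We may also assume that $H$ contains the unit vectors: adding them and extending the patterns in all possible ways multiplies $|\Gamma|$ by at most $3^d$.

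The algorithm keeps a finite set of candidates for $\alpha$, and nearly every comparison is paid for by a decrease in their number. It settles the signs in $O(d)$ stages. Verifying each stage separately would be too expensive, so several stages are guessed and then verified together. A wrong guess will eliminate almost all candidates.

**3. Candidates.** Write $\|\cdot\|$ for the maximum norm. For nonempty $B\subset H$, let $\alpha_B$ be the vector $(h\cdot\alpha)_{h\in B}$ divided by its norm, or $0$ if that vector vanishes. Define the pseudometric

$$\delta_B(\alpha,y)=\|\alpha_B-y_B\|.$$

**Lemma 1.** *Let $0<\varepsilon<1$, and let $\sigma$ be a pattern of $H$. There is a set $Y_\sigma\subset R^d$ with $\log|Y_\sigma|=O(d\log(d/\varepsilon))$ and the following property. Whenever $\sigma_H(\alpha)=\sigma$, some $y\in Y_\sigma$ satisfies $\delta_B(\alpha,y)\le\varepsilon$ simultaneously for all nonempty $B\subset H$.*

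**4. Stages.** Let $U\subset H$ be nonempty. Every basis of $\operatorname{span}U$ contained in $U$ generates a sublattice of $Z^d\cap\operatorname{span}U$. Let $\Delta(U)$ be the largest index of such a sublattice, and fix a basis $B(U)$ attaining it. Put

$$\Psi(U)=\operatorname{rank}U+\log_d\Delta(U),\qquad\Psi(\emptyset)=0 .$$

For $y\in R^d$ and $B=B(U)$, put $U[y]=\emptyset$ if $y_B=0$, and otherwise

$$U[y]=\{h\in U:\ |h\cdot y|\le d^{-2}\max_{u\in B}|u\cdot y|\}.$$

**Lemma 2.** *a) $1\le\Psi(U)\le3d/2$ and $\Psi(U[y])\le\Psi(U)-1$.*

*b) If $\delta_B(\alpha,y)\le d^{-3}$, then $\operatorname{sign}h\cdot\alpha=\operatorname{sign}h\cdot y$ for all $h\in U\setminus U[y]$.*

**5. Probes.** Fix an integer $\kappa\ge9\log d$, and put

$$K=2^\kappa,\qquad\varepsilon=K^{-7},\qquad\rho=1/(4d^3).$$

Let $N_B(Y)$ be the number of ordered pairs $(y,y')\in Y^2$ with $\delta_B(y,y')>\rho$.

**Lemma 3.** *Let $B\subset H$ be nonempty, and let $Y\subset R^d$ be finite and nonempty. There is an LS-algorithm, called a probe, with coefficients of absolute value at most $2dK^9$. It either rejects after at most one comparison or returns a nonempty set $Y'\subset Y$, and it has these properties:*

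*a) When it returns $Y'$, it has used at most $\log(|Y|/|Y'|)+6$ comparisons.*

*b) $N_B(Y')\le K^{-1/2}N_B(Y)$.*

*c) If $y\in Y$ and $\delta_B(\alpha,y)\le\varepsilon$, then the probe does not reject, and $y\in Y'$.*

**6. Description of the Algorithm.** Let $s\le d$ and $t$ be positive integers. Start with $U=H$ and $Y=Y_0=\bigcup_{\sigma\in\Gamma}Y_\sigma$. While $U\ne\emptyset$, perform a *round* consisting of the following three steps.

i) *Guess.* Put $U_1=U$. For $j=1,\dots,s$, as long as $U_j\neq\emptyset$, do the following. Put $B_j=B(U_j)$. Make $t$ successive probes with $B_j$, each time replacing $Y$ by the returned set, and reject if a probe rejects. Then choose $y_j\in Y$ minimizing the size of

$$E_j=\{y\in Y:\ \delta_{B_j}(y,y_j)>\rho\},$$

and put $U_{j+1}=U_j[y_j]$.

ii) *Check.* Let $G$ consist of the nonzero vectors $pu-qu'$, where $u,u'$ belong to the same $B_j$ and $p,q$ are integers with $|p|,|q|\le4d^3$. Compute $\sigma_G(\alpha)$ by fact B), and choose any $\alpha'$ with this pattern. The round *succeeds* if $\delta_{B_j}(\alpha',y_j)\le3\rho$ for every $j$ used in step i).

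iii) *Update.* If the round succeeds, record $\operatorname{sign}h\cdot y_j$ for each $j$ and each $h\in U_j\setminus U_{j+1}$, and replace $U$ by the last set constructed in step i). If it fails, choose a $j$ violating the condition in step ii), replace $Y$ by $Y\cap E_j$, and reject if this set is empty.

When $U$ is empty, return the recorded signs if they form a member of $\Gamma$, and reject otherwise. All choices depend only on earlier answers, so the procedure defines a decision tree.

**7. Proof of Theorem 1.** We first show that recorded signs are correct for every input. The pattern $\sigma_G(\alpha)$ determines the signs of $u\cdot\alpha$ for $u\in B_j$, and the elements $u$ for which $|u\cdot\alpha|$ is largest. It also locates each coordinate of $\alpha_{B_j}$ among the multiples of $\rho$. Hence

$$\delta_{B_j}(\alpha,\alpha')\le\rho.\tag{2}$$

In a successful round we therefore have $\delta_{B_j}(\alpha,y_j)\le4\rho=d^{-3}$, and Lemma 2b) applies.

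Next suppose that $\sigma_H(\alpha)\in\Gamma$, and let $y^*\in Y_0$ be given by Lemma 1. By Lemma 3c) no probe removes $y^*$, even after a wrong guess, because $y^*$ approximates $\alpha$ on every subset of $H$. If a round fails at $j$, then (2) gives

$$\delta_{B_j}(y^*,y_j)>3\rho-\rho-\varepsilon\ge\rho,$$

so $y^*\in E_j$. Thus $y^*$ is never lost, and the algorithm does not reject.

We now count rounds, for an arbitrary input. By Lemma 2a), every successful round except possibly the last lowers $\Psi(U)$ by at least $s$. So at most $1+3d/(2s)$ rounds succeed.

Let $M$ be the size of $Y$ at the beginning of a round. At the moment when $y_j$ is chosen, its minimality and Lemma 3b) give

$$|E_j|^2\le|E_j|\,|Y|\le N_{B_j}(Y)\le K^{-t/2}M^2 .$$

A failed round therefore leaves at most $K^{-t/4}M$ candidates. With $L=\log|Y_0|$, at most $1+4L/(\kappa t)$ rounds fail.

The set $Y$ never grows, so the terms $\log(|Y|/|Y'|)$ of all probes add up to at most $L$. Both $|G|$ and the entries of $G$ are polynomial in $d$, so a check costs $O(d\log^2d)$. Altogether,

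$$C_1(\mathbf T)\le L+O\left(\Big(1+\frac ds+\frac L{\kappa t}\Big)\big(st+d\log^2d\big)\right),\tag{3}$$

and $L\le\log|\Gamma|+O(d\kappa)$ by Lemma 1.

For the general bound take $\kappa=t=\lceil d^{2/3}\log d\rceil$ and $s=\lceil d^{1/3}\log d\rceil$. Fact A) gives $L=O(d^2)$. The two factors in (3) are then $O(d^{2/3}/\log d)$ and $O(d\log^2d)$, while $d\kappa=O(d^{5/3}\log d)$.

For a single pattern take $\kappa=\lceil9\log d\rceil$ and $s=t=\lceil d^{1/2}\log d\rceil$. Now $L=O(d\log d)$, including the factor $3^d$ for the unit vectors. The two factors are $O(d^{1/2}/\log d)$ and $O(d\log^2d)$.

In both cases the bound on the coefficients follows from Lemma 3 and fact B). ∎

## III. BOUNDS FOR THE THREE PROBLEMS

Associate with $x\in X$ the vector $(x,-1)\in Z^{n+1}$. Its product with $(a,b)$ is $a\cdot x-b$. Let $T(n)$ be the number of open regions into which the corresponding $2^n$ hyperplanes divide $R^{n+1}$. This is the number of threshold functions of $n$ variables, and by [4, Section 4],

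$$\log T(n)=n^2-n\log n+O(n).\tag{4}$$

**1. The Knapsack Equation.**

**Theorem 2.** $\ n^2-n\log n-O(n)\le C_P(n)\le n^2+O(n^{5/3}\log n)$.

Proof. The lower bound is known: it combines (4) with the inequality $C_P(n)\ge\log T(n)$ from the proof of [1, Theorem 2].

For the upper bound apply Theorem 1 to $H=\{(x,-1):x\in X\}$ and the set $\Gamma$ of all its patterns. Fact A) gives $\log|\Gamma|\le n^2+O(n)$. The equation is solvable exactly when the pattern contains a zero. ∎

**2. Systems of Inequalities.**

**Theorem 3.** *Uniformly for $2\le m\le2^{n-1}$,*

$$\Big\lfloor\frac m2\Big\rfloor\Big((n-\log m)^2-O(n\log n)\Big)\le C_F(n,m)\le\frac m2\Big(n^2+n\log m+O(n^{5/3}\log n)\Big).$$

**2.1. Lower Bound.** We place $q=\lfloor m/2\rfloor$ independent equations in one system and count regions as in [1]. Put $\ell=\lceil\log m\rceil$ and $\nu=n-\ell\ge1$. Write $x=(x',x'')$ with $x'\in\{0,1\}^\nu$ and $x''\in\{0,1\}^\ell$.

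By repeated halving, partition $\{0,1\}^\ell$ into $q$ subcubes $Q_1,\dots,Q_q$. Let $\varphi_i(x'')$ count the coordinates fixed in $Q_i$ on which $x''$ has the opposite value. This is an affine function of $x''$. For vectors $w_1,\dots,w_q$ in the open unit $\ell_1$-ball of $R^{\nu+1}$, consider the system

$$\pm\,w_i\cdot(x',-1)\le\varphi_i(x'')\qquad(1\le i\le q),\tag{5}$$

with the row $0\le0$ added if $m$ is odd.

The $i$-th pair holds automatically when $x''\notin Q_i$. When $x''\in Q_i$, it says that $w_i\cdot(x',-1)=0$. So (5) is infeasible exactly when no $w_i$ lies on any of the $2^\nu$ hyperplanes. The set of such $w=(w_1,\dots,w_q)$ has $T(\nu)^q$ connected components, all open.

Let $\mathbf T$ solve (F). The coefficients of (5) are affine in $w$, and hence so are the forms of $\mathbf T$. In each component choose a point at which none of these affine functions vanishes, apart from those that vanish identically. The points $w$ reaching a given leaf form a convex set, so the chosen points reach different leaves. At each node they use at most two of the three edges. Hence $2^{C_1(\mathbf T)}\ge T(\nu)^q$, and (4) gives the lower bound.

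**2.2. Partial Treatment of a Row.** Finding the whole pattern of a row costs about $n^2$ comparisons. We spend about half of that and leave some signs undecided.

**Lemma 4.** *Let $Z\subset X$ and $1\le r\le2^n$. There is an LS-algorithm with input $(a,b)$ which returns a set $Z'\subset X\setminus Z$ with $|Z'|\le2^n/r$, together with the sign of $a\cdot x-b$ for every $x\notin Z'$. It uses at most*

$$(n+1)\log(|Z|+r)+O(n^{5/3}\log n)$$

*comparisons.*

**2.3. Upper Bound.** Put $r=(m2^n)^{1/2}$. For $i=1,\dots,m$, apply Lemma 4 to the $i$-th row with $Z=Z_1\cup\dots\cup Z_{i-1}$, and call the returned set $Z_i$. Since $|Z|\le m2^n/r=r$, the total number of comparisons is at most

$$\frac m2\Big(n^2+n\log m+O(n^{5/3}\log n)\Big).\tag{6}$$

The sets $Z_i$ are disjoint, so every $x$ is undecided in at most one row. This is the property modelled on [10]. Consequently the following sets are known:

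- $S_0$, the points outside all the $Z_i$ that satisfy every row;
- $S_i$ for $1\le i\le m$, the points of $Z_i$ that satisfy every row other than the $i$-th.

The solution set of (1) is

$$S_0\cup\bigcup_{i=1}^m\{x\in S_i:\ a_i\cdot x\le b_i\}.\tag{7}$$

For a known nonempty set $S\subset X$, the statement that no point of $S$ satisfies row $i$ prescribes a single pattern, the all-positive one. By Theorem 1 it can be decided with $O(n^{3/2}\log n)$ comparisons. We call this a *test* of $S$ in row $i$; the empty set needs no comparisons.

Testing each $S_i$ in row $i$ decides whether (7) is empty. The cost is absorbed by the error term of (6), and Theorem 3 follows. ∎

**3. The Optimization Problem.**

**Theorem 4.** *Uniformly for $n\ge2$ and $1\le m<2^{n-1}$,*

$$C_O(n,m)\ge\Big\lceil\frac m2\Big\rceil\Big((n-\log m)^2-O(n\log n)\Big),\tag{8}$$

$$C_O(n,m)\le(m+\log3)\Big(n^2+O(n^{5/3}\log n)\Big),\tag{9}$$

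$$C_O(n,m)\le\frac m2\Big(n^2+n\log m+O(n^{5/3}\log n)\Big)+O(n^{5/2}\log n).\tag{10}$$

We need the following result, due to Gao, Guibas, Kirkpatrick, Laaser and Saxe [13]. A proof is included in the Appendix for completeness.

**Lemma 5.** *The minimum of $m$ unknown integers $j_1,\dots,j_m\in[0,2^p)$ can be found with $O(m+p)$ questions of the form "is $j_i\le j$?", where $j$ is a chosen integer.*

Proof of Theorem 4. A system of $m+1$ inequalities can be decided by maximizing $-a_{m+1}\cdot x$ under the first $m$ rows and making one more comparison. Thus $C_O(n,m)\ge C_F(n,m+1)-1$, and Theorem 3 gives (8).

For the upper bounds, first apply Theorem 1 to $c$ and $H=\{-1,0,1\}^n\setminus\{0\}$. With $n^2\log3+O(n^{5/3}\log n)$ comparisons this gives the order of all the values $c\cdot x$. Finding the pattern of every row as in Theorem 2 now proves (9).

To prove (10), number the points of $X$ from $0$ to $2^n-1$ in order of nonincreasing $c\cdot x$, and construct $S_0,\dots,S_m$ at the cost (6). For $i\ge1$, let $j_i$ be the least number of a point of $S_i$ satisfying row $i$, or $2^n$ if there is none.

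A question "is $j_i\le j$?" is either trivial or is answered by one test of a known subset of $S_i$. By Lemma 5 we find $\min_i j_i$ with $O((m+n)n^{3/2}\log n)$ comparisons. Since $S_0$ is known, this gives the first point of the set (7), or shows that the set is empty. Adding the costs yields (10). ∎

Statements 1)–3) of the Introduction follow directly from Theorems 2–4.

## IV. CONCLUDING REMARKS

The coefficient of $\log|\Gamma|$ in Theorem 1 cannot be lowered, by the lower bound in Theorem 2. The following questions remain open.

1) For fixed odd $m\ge3$, Theorem 3 places $C_F(n,m)/n^2$ asymptotically between $(m-1)/2$ and $m/2$. We have not determined the constant.

2) For $m=O(\sqrt n\log n)$ we have determined only the order of $C_O(n,m)$. The decision form of (O), which asks for a feasible $x$ with $c\cdot x$ at least a given real value, is problem (F) with $m+1$ rows. For fixed odd $m$ its complexity is therefore $(\frac{m+1}2+o(1))n^2$. It would be natural for (O) to have the same constant.

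3) We do not know whether the error term in Theorem 2 can be reduced to $O(n\log n)$.

## V. APPENDIX

We use the following consequence of the triangle inequality, valid for nonzero vectors:

$$\left\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\right\|\le\frac{2\|z-z'\|}{\|z\|}.\tag{11}$$

**1. Proof of Lemma 1.** Let $W$ consist of the vectors $\sigma_hh$ for $\sigma_h\ne0$ and the vectors $\pm h$ for $\sigma_h=0$. The cone

$$C=\{\alpha:\ w\cdot\alpha\ge0\text{ for all }w\in W\}$$

contains every input with pattern $\sigma$. It is pointed, because $H$ contains the unit vectors.

a) *The cone $C$ has $2^{O(d\log d)}$ maximal chains of faces.* Let $P=\operatorname{conv}(W\cup\{0\})$. This is a $d$-dimensional lattice polytope in $[-1,1]^d$. By duality, the faces of $C$ correspond in reverse order to the faces of $P$ containing $0$. It is therefore enough to count the maximal chains of faces of $P$.

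In each $i$-dimensional face of $P$ choose the mean of $i+1$ affinely independent vertices. This point is relatively interior to the face. The chosen points define a barycentric subdivision of $P$ with one $d$-simplex for each maximal chain.

Write the vertices of such a simplex as rows, append a column of ones, and multiply the row of the $i$-dimensional face by $i+1$. The result is a nonsingular integer matrix. So the simplex has volume at least $1/(d!\,(d+1)!)$, and there are at most $2^dd!\,(d+1)!$ chains.

b) *Construction of $Y_\sigma$.* By Cramer's rule, every extreme ray of $C$ has an integer generator of norm at most $(d-1)!$. For each nonzero face $F$, let $v_F$ be a sum of $\dim F$ linearly independent such generators lying in $F$. Then $v_F$ is relatively interior to $F$, and $|h\cdot v_F|\le D:=d\cdot d!$ for all $h\in H$.

For $\alpha=0$ take $y=0$. Given a nonzero $\alpha\in C$, take the smallest face $F$ containing it, subtract the largest multiple of $v_F$ that leaves the result in $F$, and repeat. After sorting the coefficients we obtain

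$$\alpha=\sum_{i=1}^p\lambda_iv_i,\qquad p\le d,\qquad\lambda_1\ge\dots\ge\lambda_p>0,$$

where the $v_i$ belong to the faces of one chain. By a), there are $2^{O(d\log d)}$ possible sequences $(v_1,\dots,v_p)$.

Put $\eta=\varepsilon/(2d+4)$ and $Q=dD/\eta$. Let $\mu_1=1$, and let $\mu_i/\mu_{i+1}$ be the largest integer power of $1+\eta$ not exceeding $\min(\lambda_i/\lambda_{i+1},Q)$. Put $y=\sum\mu_iv_i$. Each ratio has $O(\eta^{-1}\log Q)=(d/\varepsilon)^{O(1)}$ possible values. Hence the set $Y_\sigma$ of all vectors obtained in this way has the required size.

c) *Accuracy.* Fix $B$. If $h\cdot v_i=0$ for all $h\in B$ and all $i$, then $\alpha_B=y_B=0$. Otherwise let $k$ be the first index with $h\cdot v_k\ne0$ for some $h\in B$. Rescale $\alpha$ and $y$ so that $\lambda_k=\mu_k=1$.

For fixed $h$, the integers $h\cdot v_i$ are all nonnegative or all nonpositive. Therefore

$$|h\cdot y|=\sum_i\mu_i|h\cdot v_i|,\qquad M:=\max_{h\in B}|h\cdot y|\ge1 .$$

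Let $i>k$. If none of the ratios $\lambda_l/\lambda_{l+1}$ with $k\le l<i$ exceeds $Q$, then $(1+\eta)^{-d}\mu_i\le\lambda_i\le\mu_i$, so $|\lambda_i-\mu_i|\le d\eta\mu_i$. Otherwise both $\lambda_i$ and $\mu_i$ are at most $2/Q$. Thus, for $h\in B$,

$$|h\cdot\alpha-h\cdot y|\le d\eta\,|h\cdot y|+2dD/Q\le(d+2)\eta M .$$

By (11), $\delta_B(\alpha,y)\le\varepsilon$. ∎

**2. Proof of Lemma 2.** a) The index of a basis is its volume divided by the covolume of $Z^d\cap\operatorname{span}U$. That covolume is at least $1$, so Hadamard's inequality gives $1\le\Delta(U)\le d^{d/2}$. This proves the bounds on $\Psi(U)$.

Put $U'=U[y]$. The case $U'=\emptyset$ is now clear. Otherwise let $B'=B(U')$.

Suppose that $\operatorname{rank}U'<\operatorname{rank}U$. Extend $B'$ to a basis $B''\subset U$ of $\operatorname{span}U$. An integer combination of $B''$ lying in $\operatorname{span}U'$ is an integer combination of $B'$. So the quotient group defining the index of $B'$ embeds in the one for $B''$. Hence $\Delta(U')\le\Delta(U)$, and $\Psi$ drops by at least $1$.

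Suppose that the ranks are equal. Scale $y$ so that $\max_{u\in B}|u\cdot y|=1$, and express a maximizing $u$ in the basis $B'$. Since $|h\cdot y|\le d^{-2}$ on $B'$, some coefficient has absolute value at least $d$. Exchanging the corresponding element of $B'$ for $u$ multiplies the index by at least $d$. Hence $\Delta(U)\ge d\,\Delta(U')$, and again $\Psi$ drops by at least $1$.

b) If $y_B=0$, then $\alpha_B=0$, and both $h\cdot\alpha$ and $h\cdot y$ vanish on $U$. Otherwise $\alpha_B\neq0$. Scale $\alpha$ and $y$ so that their largest absolute values on $B$ equal $1$. By the maximality of $B$ and the same exchange argument, every $h\in U$ has coefficients in $[-1,1]$ in the basis $B$. For $h\notin U[y]$ this gives

$$|h\cdot\alpha-h\cdot y|\le d\cdot d^{-3}<|h\cdot y| .\qquad∎$$

**3. Proof of Lemma 3.** Put $A=K^7=1/\varepsilon$. Choose $f,g$ independently and uniformly from $\{1,\dots,A\}^B$. Let $w\ne0$, $\theta\in R$ and $\tau\ge0$. Conditioning on all coordinates of $f$ except one at which $w$ has largest absolute value, we get

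$$\Pr\big(|f\cdot w-\theta|\le\tau\big)\le\frac{2\tau/\|w\|+1}{A}.\tag{12}$$

The same holds for $g$.

The points $j/K$, for integers $|j|\le K^2$, divide the line into $2K^2+2$ intervals; assign each point to the interval on its left. The *outcome* of $z\in R^B$ consists of $\operatorname{sign}g\cdot z$ and, if this is nonzero, the interval containing $(f\cdot z)/(g\cdot z)$. There are at most $5K^2$ outcomes.

For an outcome $o$, let $Y(o)$ be the set of those $y\in Y$ for which some $\beta\in R^d$ with $\delta_B(\beta,y)\le\varepsilon$ has $\beta_B$ of outcome $o$. Call $y$ *unstable* if it lies in more than one $Y(o)$.

i) *Few candidates are unstable.* If $y_B=0$, then $y$ is stable. Otherwise $z=y_B$ has norm $1$. Changing $z$ by at most $\varepsilon$ changes each of $f\cdot z$ and $g\cdot z$ by at most $d$. So $y$ is stable unless

$$|g\cdot z|\le d\qquad\text{or}\qquad|f\cdot z-(j/K)\,g\cdot z|\le2Kd\ \text{ for some }j .$$

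These are at most $3K^2$ events, each of probability at most $5Kd/A$ by (12). Hence $y$ is unstable with probability at most $15dK^{-4}\le K^{-3}$. It follows that the expectation of $\sum_o|Y(o)|$ is at most $2|Y|$.

ii) *Distant candidates are separated.* Let $\delta_B(y,y')>\rho$, and put $z=y_B$, $z'=y'_B$. We may assume $z\neq0$. The event $|g\cdot z|\le dA/K$ has probability at most $3d/K$.

Fix $g$ outside this event. The ratio for $z$ then lies in a bounded interval. If $z'$ has the same outcome, then $g\cdot z'$ has the sign of $g\cdot z$, and $|f\cdot w|\le1/K$ for

$$w=\frac z{|g\cdot z|}-\frac{z'}{|g\cdot z'|}.$$

By (11), $\|w\|\ge\rho/(2dA)$. By (12), the probability that $|f\cdot w|\le1/K$ is at most $4d/(\rho K)+1/A\le17d^4/K$. Allowing also for instability, $y$ and $y'$ lie in a common $Y(o)$ with probability at most $22d^4/K$.

iii) *The probe.* By Markov's inequality we can fix $f,g$ such that $\sum_o|Y(o)|\le6|Y|$ and at most $(66d^4/K)N_B(Y)$ distant pairs lie in a common $Y(o)$. Since $K\ge d^9$ and $d$ is large, $66d^4/K\le K^{-1/2}$. Thus every $Y(o)$ satisfies b).

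The probe first finds the sign of $\sum_{u\in B}g_u\,u\cdot\alpha$. If all outcomes with this sign have $Y(o)=\emptyset$, it rejects. Otherwise, if the sign is zero, it returns the corresponding set.

If the sign is nonzero, the probe applies fact C) to the intervals with weights $|Y(o)|$, after merging the intervals of weight zero into neighbouring ones of positive weight. It returns the set $Y(o)$ found. Comparing the ratio with $j/K$ amounts to finding the sign of

$$\sum_{u\in B}(Kf_u-jg_u)\,u\cdot\alpha,$$

a form with coefficients of absolute value at most $2dK^9$.

The number of comparisons is at most $1+\log(6|Y|/|Y(o)|)+2$, which proves a). Under the hypothesis of c), the set belonging to the true outcome of $\alpha_B$ contains $y$. That outcome has positive weight and is therefore the one found. ∎

**4. Proof of Lemma 4.** We use the usual net argument; compare [11], [12]. There is an absolute constant $c_0$ such that every algorithm given by Theorem 1 in dimension $n+1$ has depth at most $c_0n^2$ and coefficients of absolute value at most $2^{c_0n}$.

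Let $\mathcal R$ be the family of all nonempty subsets of $R^{n+1}$ defined by at most $c_0n^2$ sign conditions on such forms. Then $\log|\mathcal R|=O(n^4)$. For $\Omega\in\mathcal R$, let $X(\Omega)$ be the set of $x\in X$ for which the sign of $a\cdot x-b$ is not constant on $\Omega$.

Draw $\lceil r(1+\ln|\mathcal R|)\rceil$ independent uniform points of $X$. They miss a given set of more than $2^n/r$ points with probability less than $1/|\mathcal R|$. So some set $S$ of $O(n^4r)$ points meets every $X(\Omega)$ of size greater than $2^n/r$.

Apply Theorem 1 to $\{(x,-1):x\in S\cup Z\}$ and all its patterns. By fact A), the cost is as stated. The inputs reaching the same leaf as $(a,b)$ form a set $\Omega\in\mathcal R$, and $X(\Omega)$ is disjoint from $S\cup Z$. Hence $|X(\Omega)|\le2^n/r$. Return $Z'=X(\Omega)$ and the signs that are constant on $\Omega$. ∎

**5. Proof of Lemma 5.** Let $\mu$ be the minimum. We keep a chain of integer intervals $I_0\supset\dots\supset I_k$, each a half of the preceding one. Initially $k=0$ and $I_0=[0,2^p)$. Each of $I_1,\dots,I_k$ is *owned* by a different index, and the other indices are *waiting* or *discarded*. Three conditions are maintained:

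- $\min I_0\le\mu\le\max I_k$;
- the value of the owner of $I_l$ is at least $\min I_l$;
- each discarded value exceeds $\mu$, or else $I_k$ is a singleton and the value is at least $\min I_k$.

A *challenge* by $i$ is the following loop: while $k\ge1$ and $j_i<\min I_k$, remove $I_k$ and discard its owner. It preserves the three conditions.

A *pass* starts with $k=0$ and with all undiscarded indices waiting. Each waiting index $i$ in turn makes a challenge. If $I_k$ is then a singleton, $i$ is discarded. Otherwise we ask whether $j_i$ is at most the last element of the left half of $I_k$. We append the left half if it is, and the right half if it is not, with $i$ as its owner. These steps also preserve the conditions.

At the end of the pass, every owner still present makes one more challenge. All undiscarded values are now at least $\min I_k$, so the conditions give $\mu\in I_k$. If $I_k$ is a singleton, we stop. Otherwise $\mu$ is attained by an owner, so $k\ge1$, and we start a new pass with $I_0$ replaced by $I_k$.

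A pass that discards $q$ indices and ends with $k$ owners asks $O(q+k)$ questions. Over all passes, the numbers $q$ add up to at most $m$ and the numbers $k$ to at most $p$. ∎

## Summary

We count the comparisons that deterministic linear decision trees need for problems with $n$ zero-one variables and real coefficients. The knapsack equation has complexity $(1+o(1))n^2$. For $\log m=o(n)$, the feasibility of $m$ inequalities has complexity $(\frac12+o(1))mn^2$ when $m$ is even or tends to infinity. Optimization under $m$ inequalities has the same asymptotic complexity when $\log m=o(n)$ and $m/(\sqrt n\log n)\to\infty$. It has order $mn^2$ whenever $1\le m\le2^{(1-\gamma)n}$ with $\gamma>0$ fixed. The main tool identifies a sign pattern from a prescribed set $\Gamma$, for forms in $d$ variables with coefficients $0,\pm1$, using $\log|\Gamma|+O(d^{5/3}\log d)$ comparisons.
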